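# A Lyapunov Exponent Criterion for Simulated Annealing Falsification of Expanding Affine Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence theorems for Simulated Annealing (SA) falsification do not say when SA outperforms random testing. We study this question for hybrid automata with polyhedral guards and affine jump-to-jump maps that expand every direction by a factor greater than two. The safety property is that a run makes fewer than $n$ jumps, and its counterexamples have measure about $e^{-\kappa n}$. Under a covering condition on the maps, we prove that SA with an isotropic multiscale proposal finds a counterexample in time polynomial in $n$, for almost all affine offsets, if $\kappa$ is below the top Lyapunov exponent. Conversely, suppose that there is a dominant direction transverse to the guards and that $\kappa$ exceeds the largest growth rate. Then SA guided by the number of jumps needs exponential time, for all non-adaptive monotone cooling schedules and non-adaptive isotropic unimodal proposals. When the maps share a diagonalizable matrix, the bounds give a sharp and computable threshold.

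## I. INTRODUCTION

A falsification tool searches for an initial state from which a system model violates its specification. A common method is to minimize a robustness value by Simulated Annealing (SA) [2]. Abbas and Fainekos [1], building on Bélisle [3], gave conditions for the convergence of this method on hybrid automata. Random testing also converges, however, so convergence does not tell us when guidance pays off. The authors of [1] partitioned the initial set according to the locations visited and conjectured that larger parts give faster convergence. They also asked for computable criteria that tell in advance whether a system suits SA.

The difficult case is a partition with exponentially many, exponentially small parts. Finite-time bounds valid for arbitrary objectives, such as those of [4], cannot improve on the reciprocal of the measure of the target. The polynomial bounds of [5] require convexity. The closest earlier work is the numerical study of transient chaos. Sweet, Nusse and Yorke [6] searched for long transients using isotropic perturbations spread over many scales. Leitão, Lopes and Altmann [7] observed polynomial scaling for a flat-histogram sampler, and anisotropic proposals were developed in [8]. A related study of rare events for the tent map is [9]. To our knowledge, the running time of isotropic annealing in this setting has not been established rigorously.

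In this paper, we give a criterion for a class of chaotic automata whose maps are affine and expand by more than two. Let $\kappa$ be the rate at which the measure of the counterexamples decays with the horizon.

- Under a covering condition, SA takes polynomial time for almost all offsets if $\kappa$ is below the top Lyapunov exponent. For one location and guards in general position, covering can be dropped at the price of a smaller range of $\kappa$ (Theorem 1).
- Under covering, domination and transversality conditions, non-adaptive isotropic SA guided by the number of jumps takes exponential time if $\kappa$ exceeds the largest growth rate (Theorem 2).
- For a common diagonalizable matrix, the two ranges meet (Corollary 1). Two automata whose parts have identical measures can lie on opposite sides, so these measures do not determine the speed of SA.

The mechanism is as follows. A ball of perturbations small enough to preserve the first $j$ jumps becomes, after those jumps, a needle along the fastest direction. If that direction grows at rate $\lambda$, the mean number of parts met by a needle is multiplied by $e^{\lambda-\kappa}$ at each further jump. SA therefore explores a tree that is supercritical when $\kappa<\lambda$ and subcritical when $\kappa>\lambda$. The same comparison appears in the conjectural dimension formulas for chaotic saddles [10]. The upper bound combines a flow between consecutive levels, in the spirit of Sinclair and Jerrum [11], with the transversality method of Falconer [12] and Solomyak [13].

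**Notation.** $\mu$ is Lebesgue measure, $B(x,r)$ is a Euclidean ball, and $B(r)=B(0,r)$. The singular values of $A$ are $\|A\|=\sigma_1(A)\ge\dots\ge\sigma_d(A)$. Positive constants $c,C$ may change from line to line and do not depend on the horizon $n$. We write $\asymp$ for equality up to such factors.

## II. PROBLEM FORMULATION

### A. Falsification for affine automata

An *affine automaton* has a finite directed graph $(L,E)$, an initial location $\ell_0$, and a convex body $\mathcal D\subset\mathbb R^d$ of initial states. Loops and parallel edges are allowed. Each edge $e$ has a guard $G_e\subset\mathcal D$ and an invertible map
$$F_e(x)=A_ex+b_e .$$
The guards are convex polytopes with nonempty interior, and those leaving the same location have disjoint interiors. We call $b=(b_e)_{e\in E}$ the *offsets*.

If the continuous state lies in the guard of an outgoing edge $e$, the automaton jumps along $e$ and applies $F_e$. Ties are broken by a fixed rule. If the state lies in no guard, the run ends. Such maps arise, for example, when affine flows are switched by a sampled controller.

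For a path $w=e_1\cdots e_m$, put $F_w=F_{e_m}\circ\dots\circ F_{e_1}$ and $A_w=A_{e_m}\cdots A_{e_1}$. The *part* $C_w$, of *level* $m$, consists of the points of $\mathcal D$ whose run from the first location of $w$ begins with $w$.

Let $N(x)$ be the number of jumps in the run from $(\ell_0,x)$. For $i\le N(x)$, let $F^i(x)$ be the state after $i$ jumps, and let $M_i(x)$ be the product of the corresponding matrices. Put $S_m=\{x\in\mathcal D:N(x)\ge m\}$, and define $S_m^\ell$ likewise for runs from $\ell$.

**Problem 1:** Given $n$, falsify the property "every run makes fewer than $n$ jumps." That is, find a point of $S_n$.

The property says that a switching transient ends before a counter reaches $n$. The discrete distance to a violation is
$$k(x)=n-\min\{N(x),n\}.$$

**Definition 1 (Escape rate):** $\kappa=-\limsup_{m\to\infty}\frac1m\log\mu(S_m)$.

Thus uniform random testing needs at least $e^{(\kappa-o(1))n}$ simulations on average.

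### B. Conditions on the automaton

Put $\Lambda=\min_e\sigma_d(A_e)$ and $K=\max_e\|A_e\|$, and let $1\le u\le d$ be an integer. Each theorem uses some of the following conditions.

- **C1.** $\Lambda>2$.
- **C2.** The graph is strongly connected. The guards leaving any location are disjoint and lie in $\operatorname{int}\mathcal D$. For every edge, $\mathcal D\subset\operatorname{int}F_e(G_e)$.
- **C3.** $\sigma_u(A_w)\ge c\|A_w\|$ for every path $w$.
- **C4.** $u<d$, and for some $\eta>0$, $\sigma_{u+1}(A_w)\le Ce^{-\eta|w|}\|A_w\|$ for every path $w$.
- **C5.** $\|A_w^T\xi\|\ge c\|A_w\|$ whenever $\xi$ is a unit facet normal of a guard leaving the last location of $w$.
- **C6.** There is one location, and no $d+1$ distinct facet hyperplanes of the guards have a common point.

C2 is the covering condition, and it survives small changes of the maps. C3 always holds with $u=1$. C4 says that at most $u$ directions dominate, and C5 says that the guards see them. Both hold with $u=1$ if the matrices have positive entries and every facet normal has entries of one strict sign.

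Assume C1 and C2 for the rest of this section. Then
$$F_w(y)\in\mathcal D\ \Longrightarrow\ y\in C_w,\qquad\text{and}\qquad C_{we}=F_w^{-1}(G_e). \tag{1}$$
Fix $\gamma\in(0,1)$ such that guards with a common source are more than $\gamma$ apart and
$$G_e+B(\gamma)\subset\mathcal D,\qquad F_e^{-1}(\mathcal D)+B(\gamma)\subset\operatorname{int}G_e. \tag{2}$$

By (1), $\mu(C_w)\asymp|\det A_w|^{-1}$. Hence $e^{-\kappa}$ is the Perron root of the matrix with entries $\sum_{e:\ell\to\ell'}|\det A_e|^{-1}$. Let $h$ be its positive right eigenvector. The numbers $p_e=e^\kappa|\det A_e|^{-1}h_{\ell'}/h_\ell$ define a Markov chain on the graph, whose path probabilities satisfy
$$\mu(C_w)\asymp e^{-\kappa|w|}p_w. \tag{3}$$

**Definition 2 (Growth rates):** The *top Lyapunov exponent* $\lambda_1$ is the almost sure limit of $|w|^{-1}\log\|A_w\|$ along this chain. The *largest growth rate* is $\lambda_+=\lim_m\frac1m\log\max_{|w|=m}\|A_w\|$.

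By (3), $\lambda_1$ is the growth rate along a typical long counterexample. Clearly $\lambda_1\le\lambda_+$.

## III. SIMULATED ANNEALING

The objective is $V=k+\psi$, where $\psi$ is measurable and bounded uniformly in $n$. This includes $V=k$ and the scalar form of the robustness discussed in [1].

The first state $X_0$ is uniform on $\mathcal D$. At step $t$, a candidate $Y_t$ is drawn uniformly from $B(X_t,r_t)$. It is rejected if it lies outside $\mathcal D$, and is otherwise accepted with probability
$$\min\{1,\exp[-\beta_t(V(Y_t)-V(X_t))]\}.$$
We set $X_{t+1}=Y_t$ on acceptance and $X_{t+1}=X_t$ on rejection. The falsification time is $T_n=\min\{t:X_t\in S_n\}$.

The inverse temperatures $\beta_t\ge0$ are deterministic and nondecreasing. The sequence of radii $r_t>0$ may be random, but is independent of all other random choices. Every radially nonincreasing density is a mixture of uniform densities on balls. The model therefore includes isotropic Gaussian and Cauchy proposals with any prescribed widths.

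**Definition 3 (Multiscale SA):** *Multiscale SA with exponent $p$* uses independent radii and a schedule given by
$$\Pr[r_t=2^{-i}\operatorname{diam}\mathcal D]=\frac1{(i+1)(i+2)}\quad(i\ge0),\qquad\beta_t=\frac{\lfloor t/n^p\rfloor}{n}.$$

Its proposal uses no information about the dynamics. The density $q$ of its increments satisfies
$$q(v)\ge\frac{c}{r^d\log^2(2+1/r)}\qquad\text{for }\|v\|\le r\le\operatorname{diam}\mathcal D. \tag{4}$$

The following comparison is used in both main proofs.

**Lemma 1:** Let $U=\text{const}-V$ be nonnegative on $Z\subset\mathcal D$. Suppose SA starts at time $s$ with density at most $c_0e^{\beta_sU}$ on $Z$. Then the laws of $X_t$ and $X_{t+1}$, restricted to the event $X_s,\dots,X_t\in Z$, have densities at most $c_0e^{\beta_tU}$. This remains true if a prescribed set of steps is skipped.

*Proof:* Condition on the radii. Step $t$ preserves the measure $e^{\beta_tU}\mu$, by detailed balance. Also $e^{\beta_tU}\le e^{\beta_{t+1}U}$ on $Z$. The claim follows by induction. ∎

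## IV. POLYNOMIAL-TIME FALSIFICATION

**Theorem 1:** Fix $\mathcal D$, the graph, the guards and the matrices, and assume C1. For Lebesgue-almost every $b$, the following holds. Suppose that either

(a) C2 and C3 hold and $\kappa<u\lambda_1$, or

(b) C6 holds and $\kappa<\log(\Lambda/(d+1))$.

Then there is $p_0$, depending on the automaton, such that multiscale SA with any integer exponent $p\ge p_0$ satisfies
$$\Pr[T_n\le(\kappa+1)n^{p+1}]\ge1-1/n$$
for all sufficiently large $n$.

In case (b), put $u=1$. Let $H=n^\alpha$, with $\alpha$ chosen below. Call a point $z\in S_m$ with path $e_1\cdots e_m$ *regular* if
$$B(F^i(z),1/H)\subset G_{e_{i+1}}\qquad(0\le i<m), \tag{5}$$
$$\left(\frac{\sigma_u(M_i(z))}{\|M_j(z)\|}\right)^u\ge\frac{e^{\kappa(i-j)}}H\qquad(0\le j\le i<m). \tag{6}$$
Let $R_m$ be the set of these points, and let $\nu_m=e^{\kappa m}\mu|_{R_m}$.

For $j<m$, put $\delta_j(z)=1/(H\|M_j(z)\|)$, and put $\delta_m=0$. By (5) and C1, the open ball $B(z,\delta_j(z))$ lies in the level-$j$ part of $z$. Let $g_{m,j}$ be the density obtained from $\nu_m$ by spreading the mass at each $z$ uniformly over this ball. In particular, $g_{m,m}=e^{\kappa m}1_{R_m}$.

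We analyze the stage of the schedule with $\beta=\lfloor\kappa n\rfloor/n$. Let $U=n+\sup\psi-V$ and $\pi=e^{\beta U}$. Then $U\ge0$ and $\pi\asymp e^{\kappa\min\{N,n\}}$. The transition operator $P$ of this stage has Dirichlet form
$$\mathcal E(f)=\int_{\mathcal D}f\,(f-Pf)\,\pi=\frac12\iint_{\mathcal D^2}(f(x)-f(y))^2q(x-y)\min\{\pi(x),\pi(y)\}\,dx\,dy.$$

The following three lemmas hold for large $n$ under (a) or (b). They are proved in the subsections below.

**Lemma 2:** The integer $\alpha\ge1$ can be chosen so that, for $1\le m\le n$ and $\ell\in L$,
$$\mu(S_m^\ell)\le He^{-\kappa m},\qquad\mu(S_m\setminus R_m)\le n^{-3}e^{-\kappa m},\qquad\mu(R_n)\ge e^{-\kappa n}/H.$$

**Lemma 3:** Outside a null set of offsets, $\|g_{m,j}\|_2^2\le n^Ce^{\kappa j}$ for $1\le m\le n$ and $0\le j\le m$.

**Lemma 4:** Suppose the bound of Lemma 3 holds. If $f$ is bounded and $\bar f$ is its Lebesgue average on $\mathcal D$, then
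$$\left|\int(f-\bar f)\,d\nu_m\right|\le n^C\sqrt{\mathcal E(f)}\qquad(1\le m\le n).$$

*Proof of Theorem 1:* Let $0\le f\le1$ vanish on $S_n$. Since $\nu_n(\mathcal D)\ge1/H$, Lemma 4 with $m=n$ gives $\bar f\le n^C\sqrt{\mathcal E(f)}$. Since $\nu_m(\mathcal D)\le H$, the same lemma gives a bound of this form for every $\int f\,d\nu_m$.

We have $\pi\le C\sum_{m=0}^ne^{\kappa m}1_{S_m}$. Using Lemma 2 for the irregular points, we obtain
$$\int f\pi\le n^C\sqrt{\mathcal E(f)}+Cn^{-2}. \tag{7}$$

Let $f_t(x)$ be the probability that the chain $P$, started at $x$, avoids $S_n$ at times $0,\dots,t$. Then $f_{t+1}\le f_t$, and $Pf_t=f_{t+1}$ outside $S_n$. Therefore
$$\mathcal E(f_t)=\int f_t(f_t-f_{t+1})\pi\le\int(f_t-f_{t+1})\pi.$$
The right side telescopes, and $\int\pi\le CnH$. Hence some $t<n^p$ has $\mathcal E(f_t)\le CHn^{1-p}$. For $p$ large, (7) gives $\int f_t\pi\le Cn^{-2}$.

By Lemma 1, SA enters this stage with density at most $\pi/\mu(\mathcal D)$. It therefore misses $S_n$ throughout the stage with probability at most $Cn^{-2}$. The stage ends by time $(\kappa n+1)n^p$. ∎

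### A. Proof of Lemma 2

*Case (a).* By (3), $\mu(S_m^\ell)\asymp e^{-\kappa m}$. By (2), condition (5) holds automatically for $i<m-1$. For $i=m-1$, it fails on a fraction $O(1/H)$ of each part.

Choose $\lambda<\lambda_1$ with $u\lambda>\kappa$. By C3, (3) and Lemma 7 in the Appendix, (6) fails on a fraction $O(n^{-4})$ of $S_m$ when $\alpha$ is large. All three bounds follow.

*Case (b).* Here (6) always holds, because $\|M_i\|\ge\Lambda^{i-j}\|M_j\|$. For the rest we use the standard bounded-variation method, as in [16]. Work with functions supported in a fixed large ball, with norm $\|f\|_{BV}=|Df|(\mathbb R^d)+\|f\|_1$. Define
$$\mathcal Lf=\sum_e|\det A_e|^{-1}(f1_{G_e})\circ F_e^{-1}.$$
This positive operator does not increase the $L^1$ norm, and $\mu(S_m)=\|\mathcal L^m1_{\mathcal D}\|_1$.

The variation of $f1_{G_e}$ is the variation of $f$ inside $G_e$ plus the integrals of its absolute inner trace over the facets. Each such integral is at most the variation of $f$ in a thin open prism over the facet, plus $C\|f\|_1$. By C6, the prisms can be chosen so that no point lies in more than $d$ of them. Consequently
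$$|D\mathcal Lf|(\mathbb R^d)\le\theta|Df|(\mathbb R^d)+C\|f\|_1,\qquad\theta=(d+1)/\Lambda<e^{-\kappa}.$$
Iteration gives
$$\|\mathcal L^jf\|_{BV}\le\theta^j\|f\|_{BV}+C\|f\|_1. \tag{8}$$

The unit ball of our space is precompact in $L^1$. Together with (8), this implies that the essential spectral radius is at most $\theta$, by Hennion's theorem [15]. The spectral radius $\varrho$ satisfies $1\ge\varrho\ge e^{-\kappa}>\theta$. Hence $\|\mathcal L^m\|\le C(m+1)^C\varrho^m$, and there is an eigenfunction $\varphi$ whose eigenvalue has modulus $\varrho$.

For every $s$ there is $s'$ such that, for large $n$ and all $m\le n$,
$$\|f\|_{BV}\le1,\quad\|f\|_1\le n^{-s'}\quad\Longrightarrow\quad\|\mathcal L^mf\|_1\le n^{-s}\varrho^m. \tag{9}$$
Indeed, let $j$ be a large multiple of $\log n$. If $m\le j$, use $\|\mathcal L^mf\|_1\le\|f\|_1$. Otherwise (8) gives the bound $n^C\varrho^{m-j}(\theta^j+Cn^{-s'})$.

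Apply (9), after scaling, to $(|\varphi|-H^{1/2})^+$. Its variation is bounded, and the Sobolev inequality bounds its $L^1$ norm by $CH^{-c}$. For $\alpha$ large,
$$\varrho^n\|\varphi\|_1\le\|\mathcal L^n|\varphi|\|_1\le H^{1/2}\mu(S_n)+o(\varrho^n).$$
Thus $\varrho=e^{-\kappa}$ and $\mu(S_n)\ge cH^{-1/2}e^{-\kappa n}$. The first bound of the lemma now follows from the bound on $\|\mathcal L^m\|$.

Finally, let $\Gamma$ be the slab of width $2/H$ around a facet hyperplane. The function $1_\Gamma\mathcal L^i1_{\mathcal D}$ has $BV$ norm at most $n^C\varrho^i$ and $L^1$ norm at most $n^C\varrho^i/H$, where $C$ does not depend on $\alpha$. By (9), for $\alpha$ large,
$$\mu\{z\in S_m:F^i(z)\in\Gamma\}\le n^{-5}\varrho^m.$$
Summing over $i$ and the facets proves the second bound. Since the exponent $5$ can be replaced by any fixed number by increasing $\alpha$, the polynomial lower bound already obtained for $e^{\kappa n}\mu(S_n)$ gives the third. ∎

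### B. Proof of Lemma 3

The case $j=m$ follows from Lemma 2, so let $j<m$. It suffices to fix $\alpha$, $u$ and a cube $\mathcal O$ of offsets, since countably many such choices cover all cases.

*Removing the dependence of the paths on $b$.* Under (a) or (b), $\kappa\le d\log K$. Divide $\mathcal O\times[0,d\log K]$ into $n^{O(1)}$ cells, on each of which $b$ varies by at most $1/(2H)$ and $\kappa$ by at most $1/n$. In a given cell, consider the pairs $(b,\kappa(b))$ for which the bounds of Lemma 2 hold at this $n$. If there are any, fix one of them, with offsets $b^\circ$. We may use its value of $\kappa$ throughout the cell, at the cost of constant factors.

Let $W$ be the set of initial paths of length $m-1$ of points of $R_m$, taken over all these pairs. Change the offsets to $b^\circ$ while keeping $F^{m-1}(z)$ fixed. By C1, each earlier state moves by at most $1/(2H)$. So every path in $W$ is realized at $b^\circ$ with clearance $1/(2H)$ in (5).

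Every subpath $v$ of a path in $W$ therefore has $\mu(C_v)\ge cH^{-d}|\det A_v|^{-1}$ at $b^\circ$. Summing over the distinct subpaths of length $i$ gives
$$\sum_v|\det A_v|^{-1}\le CH^{d+1}e^{-\kappa i}. \tag{10}$$

Balls lying in different level-$j$ parts do not overlap. Substituting $z=F_w^{-1}(y)$, we obtain $\|g_{m,j}\|_2^2\le C\Phi(b)$, where
$$\Phi(b)=e^{2\kappa m}\sum_{w,w'}\frac{\delta_j^{-d}}{|\det A_w\det A_{w'}|}\iint_{\mathcal D^2}1\{\|F_w^{-1}y-F_{w'}^{-1}y'\|\le2\delta_j\}\,dy\,dy'.$$
The sum is over pairs in $W$ with the same first $j$ edges, and these edges determine $\delta_j$. With $W$ and $\kappa$ fixed, $\Phi$ is defined on all of $\mathcal O$.

*Averaging over $b$.* Let $v$ be the longest common prefix of $w,w'$, and let $i=|v|\ge j$. Then
$$F_w^{-1}y-F_{w'}^{-1}y'=A_v^{-1}\Delta,\qquad\|\Delta\|\le C.$$
We claim that $\Delta$ has a uniformly bounded density when $(b,y,y')$ is uniform on $\mathcal O\times\mathcal D^2$.

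If $w=w'$, then $\Delta=y-y'$ and the claim is clear. Otherwise, let $e\ne e'$ be the edges following $v$, and write $F_e^{-1}(y)=A_e^{-1}y+t_e$ for every edge. The vectors $t_e=-A_e^{-1}b_e$ are independent and have bounded densities. Expanding the compositions gives
$$\Delta=(\mathrm{Id}+Q)t_e-(\mathrm{Id}+Q')t_{e'}+\text{terms free of }t_e,t_{e'},$$
where $\|Q\|+\|Q'\|\le2\sum_{l\ge1}\Lambda^{-l}$. One of these two norms is at most $1/(\Lambda-1)<1$. Integrating in the corresponding variable proves the claim.

The average of the indicator in $\Phi$ is therefore at most
$$C\mu\big(B(C)\cap A_vB(2\delta_j)\big)\le\frac{C\delta_j^d|\det A_v|}{(\delta_j\sigma_u(A_v))^u}\le CH^{u+1}\delta_j^d|\det A_v|e^{-\kappa(i-j)}.$$
The first inequality cuts the $u$ longest axes of the ellipsoid to length $C$, and the second is (6).

Apply (10) to the prefix $v$ and to the two suffixes. The average of $\Phi$ over $\mathcal O$ is at most
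$$H^C\sum_{i=j}^{m-1}e^{2\kappa m}e^{-\kappa(i-j)}e^{-\kappa i}e^{-2\kappa(m-i)}\le nH^Ce^{\kappa j}.$$
There are polynomially many choices of cell, $m$ and $j$. By Markov's inequality, for a large enough $C'$, all the functions $\Phi$ are at most $n^{C'}e^{\kappa j}$ outside a set of offsets of measure $O(n^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

### C. Proof of Lemma 4

Give $z$ the measure $\nu_m$. Given $z$, choose $Z_j$ uniformly and independently in $B(z,\delta_j(z))$, so that $Z_m=z$. Both $Z_j$ and $Z_{j+1}$ lie in the level-$j$ part of $z$, on which $\delta_j$ is constant. The joint density of $(Z_{j+1},Z_j)$ is thus at most $g_{m,j+1}(x)\chi_j(x,y)$, where
$$\chi_j(x,y)=C\delta_j(x)^{-d}\,1\{x,y\in S_j,\ \|x-y\|\le2\delta_j(x)\}.$$

We have $\int\chi_j(x,y)\,dy\le C$. Since $\log(1/\delta_j)\le Cn$, (4) gives
$$\chi_j(x,y)\le Cn^2e^{-\kappa j}q(x-y)\min\{\pi(x),\pi(y)\}.$$
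By the Cauchy–Schwarz inequality and Lemma 3,
$$\int|f(Z_{j+1})-f(Z_j)|\le Cn\,e^{-\kappa j/2}\|g_{m,j+1}\|_2\sqrt{\mathcal E(f)}\le n^C\sqrt{\mathcal E(f)}.$$
Also $q\ge c$ on $\mathcal D-\mathcal D$, so
$$\int|f(Z_0)-\bar f|\le\|g_{m,0}\|_2\,\|f-\bar f\|_{L^2(\mathcal D)}\le n^C\sqrt{\mathcal E(f)}.$$
Adding these $m+1$ inequalities proves the lemma. ∎

## V. AN EXPONENTIAL LOWER BOUND

**Theorem 2:** Assume C1, C2, C4, C5 and $\kappa>u\lambda_+$. Let $V=k$. There are $\epsilon,C>0$, depending only on the automaton, such that
$$\Pr[T_n\le e^{\epsilon n}]\le Ce^{-\epsilon n}$$
for every $n$ and every choice of schedule and radii allowed in Section III.

The schedule and the radii may be chosen with full knowledge of the automaton and of $n$. By taking limits, the bound also covers zero temperature.

Condition on the radii, and take $n$ large. Fix $\lambda>\lambda_+$ and $\beta_*$ with $u\lambda<\beta_*<\kappa$. Then $\|A_w\|\le Ce^{\lambda|w|}$ for every path. Put
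$$T=\lfloor e^{\epsilon n}\rfloor,\quad\rho=T^{-d-5},\quad I=\lceil C_1\epsilon n\rceil,\quad J=\lceil C_2\epsilon n\rceil,\quad J_0=\lceil C_3\epsilon n\rceil.$$
The constants $C_1,C_2,C_3$ are chosen large, in this order and independently of $\epsilon$, with $J_0>J+2I$. Then $\epsilon$ is chosen small. We stop SA at time $\min\{T,T_n\}$.

Call a point $y$ *critical* if it is within $\rho$ of $\partial\mathcal D$, or if $F^i(y)$ is within $\rho$ of the boundary of an outgoing guard for some $i\le\min\{N(y),n-1\}$. We use the following consequence.

**Translation rule.** Let $y$ be noncritical and $j<n$. Suppose $\|M_i(y)v\|\le\rho$ for all $i\le\min\{N(y),j\}$. Then $y$ and $y+v$ agree on membership in $\mathcal D$ and on all guard tests at these times. In particular, $N(y+v)=N(y)$ if $N(y)\le j$.

The *depth* $a_t$ of step $t$ is the largest $a<N(X_t)$ with $r_t\le\gamma/\|M_a(X_t)\|$, or $0$ if there is none. By (1) and (2), $Y_t$ shares its first $a_t$ edges with $X_t$. Define the following events.

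- $\Omega_1$: for some $t$, $N(X_t)\ge I$ and $\beta_t<\beta_*$.
- $\Omega_2$: $X_0$ or some candidate is critical.
- $\Omega_3$: some step has $a_t\le N(X_t)-2I$, and either $N(Y_t)\ge a_t+I$, or the step is accepted with $\beta_t\ge\beta_*$.
- $\Omega_4$: for some $s<t$, $N(X_s)\ge J_0$ and $N(X_t)\le N(X_s)-J$.

Outside $\Omega_1\cup\Omega_3$, every accepted step has $a_t>N(X_t)-2I$. This gives a second rule.

**Confinement rule.** Outside $\Omega_1\cup\Omega_3$, suppose that $X_s,\dots,X_{t-1}$ all have $N\ge a+2I$, where $a\ge0$. Then $X_s,\dots,X_t$ share their first $a$ edges, and every accepted step between them has radius at most $\gamma/\|M_a(X_s)\|$.

Let $\Omega$ be the union of the four events. Theorem 2 follows from two lemmas.

**Lemma 5:** $\Pr[\Omega]\le C/T$.

**Lemma 6:** $\Pr[\{T_n\le T\}\setminus\Omega]\le C/T$.

### A. Proof of Lemma 5

*The event $\Omega_1$.* Apply Lemma 1 with $U=\min\{N,n\}$. It gives
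$$\Pr[\Omega_1]\le CT\sum_{m\ge I}e^{(\beta_*-\kappa)m}\le C/T$$
when $C_1$ is large.

*The event $\Omega_2$.* Fix $i<n$ and a dyadic number $\zeta\le1$. Let $\Gamma$ consist of the points that are critical at the $i$th guard test and satisfy $\zeta\le1/\|M_i\|<2\zeta$. There are $O(n^2)$ relevant pairs $(i,\zeta)$.

By (1) and (2), a point within $\gamma\zeta/2$ of some $y\in\Gamma$ lies in the level-$i$ part of $y$ and has $N\in\{i,i+1\}$. By C5, the intersection of $\Gamma$ with one such part lies in $O(1)$ slabs of width $C\rho\zeta$. Covering by balls of radius $\gamma\zeta/4$ shows that $\Gamma$ fills a fraction at most $C\rho$ of any ball of radius at least $\gamma\zeta/2$.

Put $Z=\Gamma+B(\gamma\zeta/2)$. Consider SA killed on leaving $Z$, with initial density at most $c_0$. On $\{N=i\}$ its density stays below $c_0$, by Lemma 1. On $\{N=i+1\}$ its supremum grows by at most $c_0$ per step. Indeed, moves within that level are symmetric and always accepted, and arrivals from the lower level contribute at most $c_0$. Thus states and candidates have density at most $(T+1)c_0$, even if some steps are skipped.

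Call a step *large* if its radius exceeds $\gamma\zeta/(2T)$. Suppose $Y_t\in\Gamma$. Let $s=t$ if step $t$ is large, and otherwise let $s$ be the last accepted large step before $t$. From $Y_s$ to $Y_t$, the run agrees with the chain that skips all large steps. That chain moves by at most $\gamma\zeta/2$, so it stays in $Z$.

For fixed $s$, the candidate $Y_s$ is conditionally uniform on $B(X_s,r_s)$. The skipping chain stays in the concentric ball of radius $r_s+\gamma\zeta/2\le(T+1)r_s$. The probability for given $s,t$ is therefore at most $CT^{d+1}\rho$. If no such $s$ exists, start from the bounded density of $X_0$.

The same argument applies near $\partial\mathcal D$, with $\zeta=1$ and only one level. Summing gives $\Pr[\Omega_2]\le Cn^2T^{d+3}\rho\le C/T$.

*The event $\Omega_3$.* For a nonempty path $w$, the set $F_w(C_w)$ contains $\mathcal D+B(\gamma)$, whereas $F_w(C_w\cap S_{|w|+1})\subset\mathcal D$. On any line, $S_{|w|+1}$ therefore fills at most a fraction $\operatorname{diam}\mathcal D/(\operatorname{diam}\mathcal D+\gamma)$ of the intersection with $C_w$. By iteration, $S_{a+I}$ fills at most a fraction $Ce^{-cI}$ of the intersection of any line with a level-$a$ part.

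Suppose $a=a_t\le N(X_t)-2I$ and $r_t\le\gamma$. The proposal ball lies in one level-$a$ part, and maximality of $a$ gives $r_t\ge\gamma/(K\|M_a\|)$. Lines in the direction most expanded by $M_a$ meet this part in length at most $C/\|M_a\|$. Integrating over these lines shows that the conditional probability of $N(Y_t)\ge a+I$ is at most $Ce^{-cI}$. If $r_t>\gamma$, the same bound follows from $\mu(S_I)\le Ce^{-\kappa I}$.

When $N(Y_t)<a+I$, the candidate loses at least $I$ levels. Hence $\Pr[\Omega_3]\le T(Ce^{-cI}+e^{-\beta_*I})\le C/T$ when $C_1$ is large.

*The event $\Omega_4$.* We may exclude the other three events. Take the first time $t$ at which $\Omega_4$ occurs, and choose $s<t$ to maximize $j=N(X_s)$. Then $J_0\le j<n$. The states at times $s,\dots,t-1$ have levels in $(j-J,j]$, and their candidates have levels at most $j$.

Fix $s,t$ and condition on the past up to $X_s=x$. We may assume that $x$ is noncritical and $\beta_s\ge\beta_*$. Put
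$$a=j-J-2I,\qquad M=M_a(x),\qquad R=T\gamma/\|M\|.$$
By confinement, the run agrees with the chain that skips all steps of radius greater than $\gamma/\|M\|$. All candidates of this chain share their first $a$ edges with $x$. Define
$$Q=\{v:\|v\|\le R,\ \|Mv\|\le c\rho e^{-\lambda(J+2I)}\}.$$
For $c$ small, the translation rule applies to $x$ and to all these candidates, for every $v\in Q$. With the same increments and acceptance coins, the skipping chain from $x+v$ is then a translate of the chain from $x$.

It therefore suffices to bound the probability that the skipping chain, started uniformly on $x+Q$, first leaves $\{N>j-J\}$ at time $t$. This chain starts at level $j$ and stays in $B(x,2R)$. Lemma 1, with $U=\min\{N,n\}-(j-J)$, bounds the probability by
$$e^{-\beta_*J}\mu(B(2R))/\mu(Q).$$

When $C_3$ is large, C4 gives
$$\sigma_{u+1}(M)R\le CTe^{-\eta a}\le c\rho e^{-\lambda(J+2I)}.$$
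In singular coordinates for $M$, the set $Q$ thus contains a box with $d-u$ sides of length $cR$ and $u$ sides of length $cR\rho e^{-\lambda(J+2I)}/T$. Summing over $s,t$ gives the bound
$$CT^2(T/\rho)^u\exp[2u\lambda I-(\beta_*-u\lambda)J].$$
This is at most $C/T$ when $C_2$ is large. ∎

### B. Proof of Lemma 6

Fix all increments and acceptance coins. Call an initial point *successful* if it gives $T_n\le T$ outside $\Omega$. We bound the measure of the successful points.

Let $n_1=\lfloor n/2\rfloor$. For a successful point, let $s$ be the first time with $N(X_s)\ge n_1$, and let $w$ consist of the first $n_1$ edges of $X_s$.

*Until time $s$, SA does not detect small translations.* We claim that every earlier state or rejected candidate $y$ shares at least $N(y)-J_0$ initial edges with $w$.

For a state with $N(y)<J_0$, there is nothing to prove. For any other state, all later levels exceed $N(y)-J$, and confinement applies with $a=N(y)-J-2I$. A rejected candidate $Y_t$ shares $a_t$ edges with $X_t$. Outside $\Omega_3$ it satisfies $N(Y_t)\le\min\{N(X_t),a_t+2I\}$, so the claim for $X_t$ implies the claim for $Y_t$.

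It follows that $\|M_i(y)v\|\le K^{J_0}\|A_wv\|$ for all these $y$ and all $i\le N(y)$. Put $\rho'=\rho K^{-J_0}$. By the translation rule, shifting $X_0$ by any $v$ with $\|A_wv\|\le\rho'$ shifts the whole run up to time $s$ by $v$. It changes neither $s$ nor $w$.

For each $w$, tile $\mathbb R^d$ by the images under $A_w^{-1}$ of a grid of cubes of diameter $\rho'$. Call a tile *active* if it contains a successful point with this $w$. On an active tile, both $w$ and $X_s-X_0$ are constant. Hence the active tiles, over all $w$, are disjoint subsets of $\mathcal D$.

*Success requires $X_s$ to lie in a thin set.* Put $a=n_1-J-2I\ge n/4$. Let $M$ be the matrix of the first $a$ edges of $w$, and let $\ell$ be the location they reach. After time $s$, all levels exceed $n_1-J$. By confinement, $X_s$ and $X_{T_n}$ share $a$ edges and are at most $T\gamma/\|M\|$ apart.

Let $m=\lfloor c_1n\rfloor$, where $c_1=\min\{1/2,\eta/(8\log K)\}$. For small $\epsilon$, we have $CTe^{-\eta a}\le K^{-m}$. Let $\mathcal F$ be the span of the first $u$ left singular vectors of $M$. Since $F^a(X_{T_n})\in S_m^\ell$, C4 gives
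$$F^a(X_s)\in\Sigma_w:=\mathcal D\cap\big(S_m^\ell+B(K^{-m})+\mathcal F\big).$$

The set $S_m^\ell+B(K^{-m})$ is covered by the ellipsoids $F_v^{-1}(B(C))$, where $v$ ranges over paths of length $m$ from $\ell$. The orthogonal projection of such an ellipsoid along $\mathcal F$ has $(d-u)$-dimensional volume at most $C\|A_v\|^u/|\det A_v|$. Consequently
$$\mu(\Sigma_w)\le Ce^{u\lambda m}\sum_v|\det A_v|^{-1}\le Ce^{-(\kappa-u\lambda)m}.$$

On an active tile, the map $X_0\mapsto F^a(X_s)$ is affine. Its image has volume at least $c(\rho K^{-2J_0})^d$, because $n_1-a\le J_0$. The successful points thus fill a fraction at most
$$C\rho^{-d}K^{2dJ_0}e^{-(\kappa-u\lambda)m}\le C\exp[C\epsilon n-(\kappa-u\lambda)c_1n]$$
of each active tile. For $\epsilon$ small, this is at most $C/T$. Sum over the active tiles and average over the increments and coins. ∎

## VI. PRACTICAL CONSIDERATIONS

A linear plant under quantized feedback has the same matrix on every edge. For this case, the two theorems give a test that can be evaluated before any simulation.

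**Corollary 1:** Assume C1 and C2, and let $A_e=A$ for all $e$, with $A$ diagonalizable over $\mathbb C$. Let $e^\lambda$ be its spectral radius, and let $u$ be the number of eigenvalues of that modulus, counted with multiplicity. Suppose that no guard facet is parallel to their real invariant subspace.

1. If $\kappa<u\lambda$, the polynomial bound of Theorem 1 holds for almost all offsets satisfying C2.
2. If $\kappa>u\lambda$, the exponential bound of Theorem 2 holds for all offsets satisfying C2.

Here $e^\kappa$ is $|\det A|$ divided by the spectral radius of the adjacency matrix of the graph.

*Proof:* The singular values of $A^m$ are comparable to the $m$th powers of the moduli of the eigenvalues. This gives C3 and $\lambda_1=\lambda_+=\lambda$. If $\kappa>u\lambda$, then $u<d$, because $\kappa\le\log|\det A|\le d\lambda$, and C4 follows. On the dominant subspace, the maps $e^{-\lambda m}A^m$ and their inverses are uniformly bounded. No facet normal is orthogonal to this subspace, so C5 holds. ∎

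**The measures of the parts do not decide.** Let $\mathcal D=[0,1]^2$, with one location and five loops. Consider
$$A=\operatorname{diag}(100,4)\qquad\text{and}\qquad A'=\operatorname{diag}(40,10).$$
For $A$, take as guards five disjoint rhombi in $\operatorname{int}\mathcal D$ with horizontal diagonal $0.03$ and vertical diagonal $0.75$. For $A'$, use diagonals $0.075$ and $0.3$. Each diagonal is three times the corresponding side of $F_e^{-1}(\mathcal D)$, so C2 holds for a nonempty open set of offsets.

The guards have equal areas, and both determinants are $400$. Corresponding parts therefore have *exactly the same measure*, and $\kappa=\log80$ in both systems. Yet $\log40<\kappa<\log100$. With $V=k$, multiscale SA falsifies the first system in polynomial time for almost all of these offsets, and needs exponential time for the second. Replacing $A'$ by $\operatorname{diag}(30,10)$ makes the parts of high level exponentially larger, and the running time is still exponential. The conjectured relation in [1] between larger parts and faster convergence thus fails in general.

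**The shape of the proposal matters.** Theorem 2 concerns isotropic search. A method that can use the Jacobian avoids the obstruction, as proposed in [8]. Under C2, if $N(x)=j\ge1$ and $v$ is uniform in $B(\operatorname{diam}\mathcal D)$, then (1) shows that $x+M_{j-1}(x)^{-1}v$ lies in $S_{j+1}$ with probability at least $c$. Accepting only improvements then takes $O(n)$ steps on average. The criterion identifies systems on which SA is efficient without this extra information.

## VII. CONCLUSIONS

For the expanding affine automata studied here, the efficiency of SA is governed by a comparison between the rarity of counterexamples and the sensitivity of trajectories. Under the hypotheses of Corollary 1, this comparison separates polynomial from exponential running time, apart from the critical case and a null set of offsets.

Several questions remain open. For unequal matrices, the range $u\lambda_1\le\kappa\le u\lambda_+$ is not covered. The degree of the polynomial has not been optimized. The proofs do not treat nonlinear maps, contracting directions, or the vector acceptance rule of [1]. Finally, the lower bound does not apply to reheating or to step sizes adapted to the run, and it would be useful to know whether either can cross the threshold.

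## VIII. APPENDIX

This section proves the estimate on matrix products used in Lemma 2. The argument follows the invariant-subspace method of Furstenberg and Kifer [14]. Assume C1 and C2, and let $M_i$ be the product along the first $i$ edges of the Markov chain $(p_e)$.

**Lemma 7:** For every $\lambda<\lambda_1$ there is $C$ such that, with probability $1-O(n^{-4})$,
$$\|M_i\|\ge n^{-C}e^{\lambda(i-j)}\|M_j\|\qquad\text{for all }0\le j\le i\le n.$$

*Proof:* Let $W_\ell$ consist of the vectors $x$ for which $\limsup_i\frac1i\log\|M_ix\|$ is almost surely bounded by a constant below $\lambda_1$, when the chain starts at $\ell$. These are proper subspaces. For an edge $e:\ell\to\ell'$, we have $A_eW_\ell\subset W_{\ell'}$, and strong connectivity gives equality.

Increase $\lambda$, keeping it below $\lambda_1$, until it exceeds the growth rates on all these subspaces. Write $P_{j,i}$ for the restriction to them of the product over edges $j+1,\dots,i$. Write $\bar M_i$ for the map induced by $M_i$ on the quotients.

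For a sufficiently long fixed block, the expected logarithm of the norm of the restricted product is less than $\lambda$ times the block length, from every location. Azuma's inequality on successive blocks gives $\Pr[\|P_{j,i}\|>e^{\lambda(i-j)}]\le Ce^{-c(i-j)}$. Use the deterministic bound $K^{i-j}$ when $i-j\le C\log n$, and a union bound otherwise. With probability $1-O(n^{-4})$,
$$\|P_{j,i}\|\le n^Ce^{\lambda(i-j)}\qquad(0\le j\le i\le n). \tag{11}$$

The matrices are block triangular with respect to $W_\ell\oplus W_\ell^\perp$. Expanding their product gives
$$\|M_i\|\le\|\bar M_i\|+C\sum_{j=0}^i\|P_{j,i}\|\,\|\bar M_j\|. \tag{12}$$
For $x\perp W_\ell$, the same inequality holds with $M_ix$ and $\bar M_j\bar x$ in place of $M_i$ and $\bar M_j$. By (11) and the Borel–Cantelli lemma, a quotient vector with almost sure growth rate below $\lambda_1$ lifts to a vector in $W_\ell$. It is therefore zero.

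Consider the induced chain on pairs consisting of a location and a direction in the quotient. By the ergodic theorem and the preceding paragraph, every ergodic stationary measure has mean logarithmic expansion at least $\lambda_1$. It follows that, for some fixed $l$ and $\lambda'>\lambda$,
$$\mathbb E\log\|\bar M_l\bar x\|\ge\lambda'l$$
for every starting location and every unit vector $\bar x$. Otherwise, a weak limit of time-averaged laws would be a stationary measure with mean expansion below $\lambda_1$.

Apply Azuma's inequality after time $j$ to the image of a most expanded vector of $\bar M_j$. As above, with probability $1-O(n^{-4})$,
$$\|\bar M_i\|\ge n^{-C}e^{\lambda(i-j)}\|\bar M_j\|\qquad(0\le j\le i\le n). \tag{13}$$
Substituting (11) and (13) in (12) gives $\|M_j\|\le n^C\|\bar M_j\|$ for all $j\le n$. Since $\|M_i\|\ge\|\bar M_i\|$, (13) proves the lemma. ∎
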